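\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\rAA}{\rho^{(\mathrm{AA})}}
\newcommand{\rGA}{\rho^{(\mathrm{GA})}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title{On the Size of the Gap Between Arithmetic and Geometric Fusion of Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In social learning, beliefs in a false hypothesis decay at least as fast under geometric averaging as under arithmetic averaging. We study the size of the gap between the two rates, allowing dependence among the agents' data. On every reversible network, the gap is at least a constant times the pairwise diversity of the data times the cube root of the spectral gap. The constant depends only on the spread of the agents' KL divergences, and the exponent $1/3$ is optimal. Under a light-tail condition we obtain two-sided results. For equally informative agents on bounded-density networks in $d$ dimensions, with diversity comparable to a function of distance, an explicit sum over length scales gives the gap up to constant factors. On symmetric vertex-transitive networks with invariant data and weights bounded below, a similar formula holds up to a squared logarithm of the network size. On arbitrary networks, the gap lies between two values of one deterministic spectral formula, whose parameters differ by a polylogarithmic factor, up to a small additive error.
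\end{abstract}

\section{\textbf{Introduction}}

Agents that cooperate to identify a hidden state must merge their beliefs. Two rules are in common use: arithmetic averaging (AA) and geometric averaging (GA). The first denies any single agent the power to rule out a hypothesis. The second discards false hypotheses faster. A designer choosing between them needs to know how much speed is at stake.

Kayaalp, \.Inan, Telatar and Sayed \cite{KITS} asked how the gap between the two decay rates depends on the connectivity of the network and on the diversity of the data. They identified the AA rate as a Lyapunov exponent and computed it for a fusion center. For general networks they bounded the gap below by $1-\eta_A$ times a diversity term, where $\eta_A$ is a contraction coefficient. As they point out, this bound vanishes once two agents have disjoint neighborhoods, which is the case in every large sparse network.

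The question is most delicate when nearby agents see strongly correlated data, as sensors sampling a physical field do. The gap can then be much smaller than either rate, so estimating each rate up to a constant factor does not determine it. We estimate the gap directly. Our results revolve around a \emph{two-thirds law}: diversity of size $W$ that takes $n\ge 1/W$ rounds of communication to average out contributes about $W^{2/3}n^{-1/3}$ to the gap. An argument based on contraction in a single round suggests the much smaller value $W/n$.

\subsection{Related Work}

\subsubsection{Social Learning}
Truth learning under AA was established in \cite{JMST,ZS}, and the rate of the consensus variant was bounded in \cite{JMT}. The GA rate is known exactly \cite{LJS,NOU}. The closest work to ours is \cite{KITS}, which is continued for federated systems in \cite{Fed}. Recent studies treat heterogeneous fusion rules \cite{ORC} and error probabilities \cite{SCMS}.

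\subsubsection{Directed Polymers}
The gap is the free energy of a directed polymer on the network. The studies \cite{CSZ,KKN} of polymers on general graphs assume spatially independent noise, and estimate the analogue of the AA rate. Two weakly coupled sites are analyzed in \cite{GG}.

For a Brownian polymer in a sufficiently regular Gaussian field, the free energy scales as the cube root of a small diffusivity \cite{CM,Rael}. Our Theorem~\ref{thm:lower} shows that the corresponding lower bound requires neither Euclidean geometry nor Gaussian noise. For fields of H\"older index $H$ at large noise strength $t$, the bounds of \cite{FV,CTV} do not match: the lower bound is of order $t^{\max\{4/3,\,2/(1+H)\}}$ and the upper bound is of order $t^{2-2H/(3H+1)}$. In our discrete setting, Theorem~\ref{thm:geo} shows that the lower exponent is the correct one, with an additional logarithm at $H=1/2$. At zero temperature, this logarithm is known for a Brownian potential \cite{OPW} and goes back to \cite{LS,DW}. Fluctuation exponents for fractional Brownian potentials are obtained in \cite{DEP}.

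\subsubsection{Chaining}
Theorem~\ref{thm:all} uses classical chaining \cite{Tal}. Lemma~\ref{lem:chain} is a form of the chaining of mutual information introduced in \cite{AAV,ZTL}. We apply it to Gaussian channels, where it plays the role of Talagrand's ellipsoid theorem \cite{Tal}. The tent construction in Appendix~\ref{app:geolow} follows the idea of \cite{LS,DW,OPW}.

\subsection{Novelty and Contributions}

\begin{itemize}
\item Theorem~\ref{thm:lower} gives lower bounds on the gap for every network and every data law with finite KL divergences. The constants do not depend on the number of agents. For reversible networks, connectivity enters through the cube root of the spectral gap, and this exponent cannot be improved.
\item Theorem~\ref{thm:all} gives deterministic upper and lower bounds of the same form for arbitrary networks. The upper bound needs light tails, and loses a polylogarithmic factor in a parameter and a small additive term.
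\item Theorem~\ref{thm:geo} determines the gap up to constant factors on geometric networks. It assumes equally informative agents, light tails, and diversity comparable to a function of distance. It needs no Gaussianity, translation invariance or power-law correlations.
\item Theorem~\ref{thm:trans} shows that the two-thirds law is accurate up to a squared logarithm on all symmetric vertex-transitive networks with weights bounded below, for invariant light-tailed data.
\end{itemize}

\noindent\textbf{Notation:} Random data are set in boldface, except in the appendices. We write $D(\cdot\|\cdot)$ for KL divergence, $I(\cdot\,;\cdot)$ for mutual information and $\spr$ for spectral radius. For a distribution $Q$, the mean of $f$ is $Q(f)$. The positive constants $c,C$ may change from line to line, and each theorem states what they depend on. We write $f\asymp g$ if $cg\le f\le Cg$.

\section{\textbf{Background and Problem Formulation}}

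\subsection{Inference Problem and Agent Topology}
There are $K\ge2$ agents and finitely many hypotheses, of which $\theta^\circ$ is true. At time $i$, agent $k$ observes $\bm\xi_{k,i}$ with marginal law $L_k(\cdot|\theta^\circ)$. The observation vectors are i.i.d.\ over time, with arbitrary dependence across agents.

\begin{assumption}[Standing conditions]\label{as:1}
All divergences $D(L_k(\cdot|\theta^\circ)\|L_k(\cdot|\theta))$ are finite. For each $\theta\ne\theta^\circ$, at least one of them is positive. Initial beliefs are positive.
\end{assumption}

Agent $k$ gives weight $a_{\ell k}$ to agent $\ell$. The matrix $A=[a_{\ell k}]$ is left-stochastic and irreducible, with at least one positive diagonal entry. Its Perron probability vector is $\pi$. We put $P\triangleq A^{\mathsf T}$ and call the network \emph{reversible} if $\pi_kP_{k\ell}=\pi_\ell P_{\ell k}$. Uniform and Metropolis weights on undirected graphs have this property. The second largest modulus of an eigenvalue of $A$ is $\lambda_*$.

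\subsection{Fusion Rules and Their Decay Rates}
Each agent first forms $\bm\psi_{k,i}(\theta)\propto L_k(\bm\xi_{k,i}|\theta)\bm\mu_{k,i-1}(\theta)$. It then sets
\begin{equation}
\bm\mu_{k,i}=\sum_\ell a_{\ell k}\bm\psi_{\ell,i}\quad\text{(AA)}
\qquad\text{or}\qquad
\bm\mu_{k,i}\propto\prod_\ell\bm\psi_{\ell,i}^{\,a_{\ell k}}\quad\text{(GA)}.
\end{equation}
Fix $\theta\neq\theta^\circ$, and let
\begin{equation}
\bm x_{k,i}\triangleq\log\frac{L_k(\bm\xi_{k,i}|\theta^\circ)}{L_k(\bm\xi_{k,i}|\theta)},\qquad
D_k\triangleq\E\bm x_{k,i},\qquad \bm X_i(k)\triangleq D_k-\bm x_{k,i}.
\end{equation}
By \cite[Sec.~III]{KITS}, $-\frac1i\log\bm\mu_{k,i}(\theta)$ converges almost surely under either rule. The limits are
\begin{equation}\label{eq:rates}
\rGA=\sum_k\pi_kD_k,\qquad
\rAA=-\lim_{L\to\infty}\frac1L\E\log\Big\|\prod_{t=1}^LP\diag\big(e^{-\bm x_{k,t}}\big)\Big\|.
\end{equation}
Our subject is the gap $\Delta\triangleq\rGA-\rAA\ge0$.

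\subsection{Information Diversity}
We measure the diversity of two agents by a bounded version of the variance of $\bm x_{k,1}-\bm x_{\ell,1}$:
\begin{equation}
w_{k\ell}\triangleq\E\big[1-e^{-(\bm X_1(k)-\bm X_1(\ell))^2}\big]\in[0,1].
\end{equation}
The Gaussian kernel is positive definite. Hence there are vectors $\phi_k\in\mathbb R^K$ with
\begin{equation}
\|\phi_k-\phi_\ell\|^2=w_{k\ell},\qquad \sum_k\pi_k\phi_k=0,\qquad\|\phi_k\|\le1.
\end{equation}
The diversity that a typical agent meets in $n$ rounds, truncated at level $v$, is
\begin{equation}\label{eq:W}
W_n(v)\triangleq\sum_{z,k,\ell}\pi_z[A^n]_{kz}[A^n]_{\ell z}\min\{w_{k\ell},v\},\qquad W_n\triangleq W_n(1).
\end{equation}
With norms taken in $L^2(\pi)$, we have $W_n=2(\|\phi\|_\pi^2-\|P^n\phi\|_\pi^2)$. So $W_n$ increases to $W_\infty=\sum_{k,\ell}\pi_k\pi_\ell w_{k\ell}$.

Our upper bounds require one more condition. The lower bounds do not use it.

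\begin{assumption}[Light tails]\label{as:2}
For all $k,\ell$, $\ \E\cosh(\bm X_1(k)-\bm X_1(\ell))-1\le\beta w_{k\ell}$.
\end{assumption}

This holds if the log-likelihood ratios are bounded, or are jointly Gaussian with bounded variances. In both cases $\beta$ depends only on the bound.

\section{\textbf{Reduction to Pairwise Diversity}}

Let $\sP$ be the law of the stationary Markov chain $s=(s_0,\dots,s_L)$ with transition matrix $P$. Put $m(k)\triangleq\rGA-D_k$, so that $\pi(m)=0$. For a centered integrable vector $\bm Y$ with i.i.d.\ copies $\bm Y_t$, define
\begin{equation}\label{eq:F}
F_L(\bm Y)\triangleq\frac1L\E\log\sum_s\sP(s)\exp\sum_{t=1}^L(m+\bm Y_t)(s_t),\qquad F(\bm Y)\triangleq\lim_{L\to\infty}F_L(\bm Y).
\end{equation}
The sum over $s$ is comparable to the norm of $\prod_tP\diag(e^{m+\bm Y_t})$. The limit therefore exists by subadditivity, and \eqref{eq:rates} gives $\Delta=F(\bm X)$. We will often use the Gibbs variational principle
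\begin{equation}\label{eq:gibbs}
\log\sP(e^V)=\max_Q\{Q(V)-D(Q\|\sP)\}.
\end{equation}

The next lemma lets us replace the data by a more convenient vector. Its proof uses Lindeberg's replacement method.

\begin{lemma}[Comparison]\label{lem:comp}
(i) Let $\bm Y$ be centered, and either Gaussian or bounded by $1$. If $\E(\bm Y(k)-\bm Y(\ell))^2\le w_{k\ell}/9$ for all $k,\ell$, then $F(\bm Y)\le\Delta$.

(ii) Under Assumption~\ref{as:2}, there is $b=b(\beta)\ge1$ such that $\Delta\le F(\bm Y)$ for $\bm Y(k)=b\langle\bm\zeta,\phi_k\rangle$, where $\bm\zeta$ is standard Gaussian in $\mathbb R^K$.
\end{lemma}
\begin{proof}
For a probability vector $u$ and $y\in\mathbb R^K$,
\begin{equation}\label{eq:pair}
\sum_{k,\ell}u_ku_\ell\log\cosh\frac{y_k-y_\ell}2\le\log u(e^y)-u(y)\le\sum_{k,\ell}u_ku_\ell\big(\cosh(y_k-y_\ell)-1\big).
\end{equation}
The left inequality is Jensen's inequality applied to
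\begin{equation}\label{eq:sym}
u(e^y)=\sum_{k,\ell}u_ku_\ell\, e^{(y_k+y_\ell)/2}\cosh\frac{y_k-y_\ell}2 .
\end{equation}
The right one follows from $-u(y)\le\log u(e^{-y})$ and $\log x\le x-1$.

Given the vectors at all times other than $t$, the logarithm in \eqref{eq:F} equals a constant plus $\log u(e^{\bm Y_t})$ for some $u$. Replacing the vectors one at a time and using \eqref{eq:pair}, we obtain $F(\bm Y)\le F(\bm Y')$ whenever
\[
\E\cosh(\bm Y(k)-\bm Y(\ell))-1\le\E\log\cosh\frac{\bm Y'(k)-\bm Y'(\ell)}2\quad\text{for all }k,\ell.
\]
In (i), the left side is at most $\E(\bm Y(k)-\bm Y(\ell))^2$, while $\log\cosh(x/2)\ge(1-e^{-x^2})/9$. For (ii), use that a standard Gaussian scalar $\bm g$ satisfies
\begin{equation}\label{eq:lc}
\E\log\cosh(x\bm g/2)\ge c\min\{x,x^2\},\qquad x\ge0.
\end{equation}
At $x=b\sqrt{w_{k\ell}}$, this is at least $cb\,w_{k\ell}$.
\end{proof}

\section{\textbf{Bounds on the Gap for General Networks}}

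\subsection{Bounds in Terms of Connectivity and Diversity}

\begin{theorem}[Dimension-free lower bounds]\label{thm:lower}
There is a universal $c>0$ such that the following hold under Assumption~\ref{as:1}, for all $n\ge1$ and $0<v\le1$.

(a) On every network, $\Delta\ge c\,W_n(v)\,(1+vn)^{-1/2}$.

(b) On every reversible network, with $B\triangleq1+\max_{k,\ell}|D_k-D_\ell|$,
\begin{equation}
\Delta\ge c\,W_n(v)\,(1+Bvn)^{-1/3}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{corollary}[Cube-root law]\label{cor:cube}
On every reversible network,
\begin{equation}\label{eq:cube}
\Delta\ge c\Big(\frac{1-\lambda_*}{B}\Big)^{1/3}\sum_{k,\ell}\pi_k\pi_\ell w_{k\ell}.
\end{equation}
On every network, if each agent's likelihoods are mutually absolutely continuous, then $\Delta=0$ exactly when all agents have the same likelihood ratio almost surely.
\end{corollary}
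\begin{proof}
Reversibility gives $W_n\ge(1-\lambda_*^{2n})W_\infty$. Take $v=1$ and $n=\lceil1/(1-\lambda_*)\rceil$ in (b). If $\Delta=0$, then (a) gives $W_\infty=0$, so every $\bm x_{k,1}-\bm x_{\ell,1}$ is constant. These constants vanish because $\E e^{-\bm x_{k,1}}=1$. The converse is clear from \eqref{eq:rates}.
\end{proof}

\noindent\textbf{Remark:} The equality case was proved in \cite{KITS} when $\eta_A<1$. That work proposes replacing $\eta_A$ by $\tilde\eta_A=\sup_uD(\pi\|Au)/D(\pi\|u)$. For reversible networks, expanding around $u=\pi$ gives $\tilde\eta_A\ge\lambda_*^2$. So the improved prefactor $1-\tilde\eta_A$ is still at most linear in $1-\lambda_*$. Section~\ref{sec:ex} shows that both exponents in Theorem~\ref{thm:lower} are optimal.

\subsection{Two-Sided Bounds}
Let $M\triangleq P\diag(e^m)$, and give a path $(s_0,\dots,s_{2n})$ the weight $\prod_tM_{s_{t-1}s_t}$. Let $p_t^{k\ell}$ be the resulting law of $s_t$ given $s_0=k$ and $s_{2n}=\ell$. Let $p_t^{kz\ell}$ be its law given also $s_n=z$. Only triples of positive weight are considered. The effect of the midpoint on the data met along the path is measured by
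\begin{equation}
u_n(k,z,\ell)\triangleq\Big(\sum_{t=1}^{2n}\big\|p_t^{kz\ell}(\phi)-p_t^{k\ell}(\phi)\big\|^2\Big)^{1/2}.
\end{equation}
Each summand equals $-\frac12q^{\mathsf T}wq$ with $q=p_t^{kz\ell}-p_t^{k\ell}$, so it is determined by $w$ and powers of $M$. Define
\begin{align}
[M_n(\alpha)]_{k\ell}&\triangleq\sum_z[M^n]_{kz}[M^n]_{z\ell}\exp\big(\alpha\min\{u_n,u_n^2\}(k,z,\ell)\big),\\
\delta_J(\alpha)&\triangleq\max_{n\in\{1,2,4,\dots,2^{J-1}\}}\frac1{2n}\log\spr M_n(\alpha).
\end{align}

\begin{theorem}[Arbitrary networks]\label{thm:all}
Let $0<\epsilon\le1/2$ and $J=\lceil2\log_2(K/\epsilon)\rceil$. Under Assumptions~\ref{as:1} and \ref{as:2},
\begin{equation}
\delta_J(c)\le\Delta\le\delta_J(CJ^2)+C\epsilon .
\end{equation}
Here $c$ is universal and $C$ depends only on $\beta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:all}.\end{proof}

The value $\delta_J(0)=\log\spr M$ is the loss caused by unequal divergences alone. It captures the inept agent phenomenon of \cite{KITS}. The increase of $\delta_J$ with $\alpha$ is the loss caused by diversity. Since the factor $J^2$ sits inside $\delta_J$, the theorem does not bound the ratio of its two sides. The next section obtains such ratio bounds under structural assumptions.

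\section{\textbf{The Order of the Gap in Two Classes of Networks}}

\subsection{Geometric Networks}
Let $\mathbb D$ be the box $\{0,\dots,N-1\}^d$ or the torus $\mathbb Z_N^d$, with $N\ge3$ and Euclidean distance. Its points are called cells.

\begin{definition}[Geometric network]
A reversible network is $(d,\kappa)$-geometric if the agents can be assigned cells $z_k\in\mathbb D$, with every cell occupied, so that for all $k,\ell$:
\begin{itemize}
\item[(i)] $|z_k-z_\ell|\le1$ implies $a_{\ell k}>0$;
\item[(ii)] $a_{\ell k}>0$ implies $a_{\ell k}\ge\kappa$ and $|z_k-z_\ell|\le1/\kappa$;
\item[(iii)] $\pi_k\ge\kappa\pi_\ell$.
\end{itemize}
\end{definition}

Rings and grids with self-loops are examples, and so are irregular deployments of bounded density. A \emph{variogram} is a nondecreasing function $\omega:[1,\infty)\to(0,1]$ that satisfies $\omega(2r)\le4\omega(r)$ and is constant on $[N,\infty)$. The doubling condition reflects the triangle inequality for $\sqrt{w}$.

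\begin{theorem}[Two-thirds law]\label{thm:geo}
Let the network be $(d,\kappa)$-geometric, let Assumptions~\ref{as:1} and \ref{as:2} hold, and let all $D_k$ be equal. Suppose that for some variogram $\omega$,
\begin{equation}\label{eq:vario}
\kappa\,\omega(1+|z_k-z_\ell|)\le w_{k\ell}\le\kappa^{-1}\omega(1+|z_k-z_\ell|),\qquad k\neq\ell.
\end{equation}
Let $j_0$ be the least $j\ge0$ with $4^j\omega(2^j)\ge1$. Then
\begin{equation}\label{eq:main}
\rGA-\rAA\ \asymp\ \cS(\omega)\triangleq\sum_{j\ge j_0}\Big(\frac{\omega(2^j)}{2^j}\Big)^{2/3},
\end{equation}
with constants that depend only on $d$, $\kappa$ and $\beta$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:geoup} and \ref{app:geolow}.\end{proof}

Averaging over distance $2^j$ takes $n=4^j$ rounds. So each summand has the form $W^{2/3}n^{-1/3}$, and the contributions of different scales add. The dimension affects only the constants.

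\subsection{Vertex-Transitive Networks}
The following result needs no underlying space. Its invariance condition on the data is weaker than the exchangeability assumed in \cite{KITS}.

\begin{theorem}[Transitive networks]\label{thm:trans}
Let $A$ be symmetric, with nonzero entries at least $a$. Suppose that a transitive group of permutations of the agents preserves $A$, $w$ and $(D_k)$. Put
\begin{equation}
\cM\triangleq\max_{n\ge1}\min\{W_n,\;W_n^{2/3}n^{-1/3}\}.
\end{equation}
Under Assumptions~\ref{as:1} and \ref{as:2},
\begin{equation}
c\,\cM\le\Delta\le C\,a^{-1/3}\log^2(K/a)\,\cM .
\end{equation}
Here $c$ is universal and $C$ depends only on $\beta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:trans}.\end{proof}

\section{\textbf{Examples}}\label{sec:ex}

\emph{Sensing a correlated field.} Take a geometric network on a box with one agent per cell. Under $\theta^\circ$, the agents sample a centered Gaussian field with covariance $\exp(-(|z-z'|/r_c)^{2H})$, where $0<H\le1$ and $1\le r_c\le N$. Under $\theta$, the mean is $\sigma\in(0,1]$. Then $\rGA=\sigma^2/2$, and \eqref{eq:vario} holds with $\omega(r)=\sigma^2\min\{1,(r/r_c)^{2H}\}$.

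If $\sigma r_c\le1$, Theorem~\ref{thm:geo} shows that AA loses a constant fraction of the GA rate. If $\sigma r_c\ge1$, summing \eqref{eq:main} gives, for fixed $H$,
\begin{equation}\label{eq:ex}
\frac{\rGA-\rAA}{\rGA}\asymp
\begin{cases}
(\sigma r_c)^{-2H/(1+H)},&H<1/2,\\
(\sigma r_c)^{-2/3}\log(1+\sigma r_c),&H=1/2,\\
(\sigma r_c)^{-2/3},&H>1/2.
\end{cases}
\end{equation}
The widely used exponential covariance is the critical case. Beyond it, more smoothness does not change the order of the loss. By comparison, the diversity $W_1$ seen in one fusion step is only of order $r_c^{-2H}\rGA$.

\emph{The exponent $1/3$ is optimal.} Take a line of $N$ agents with link weights $1/3$, and let $H=\sigma=1$ and $r_c=N$. Then $B=1$, $W_\infty\asymp1$ and $1-\lambda_*\asymp N^{-2}$. By \eqref{eq:ex}, $\Delta\asymp N^{-2/3}$, which matches \eqref{eq:cube}.

\emph{The exponent $1/2$ is optimal without reversibility.} Index the agents by $\mathbb Z_n\times\{+,-\}$. Let $P$ advance the first coordinate by one and keep the sign, except that the sign is redrawn uniformly on entering position $0$. Agents with the same sign share one unit-variance Gaussian observation with mean shift $1$, and the two observations are independent. Then $W_n\ge c$. A path chooses between two Gaussian sums of variance $n$ once every $n$ steps, so $F(\bm X)\le n^{-1/2}$. As an infimum of continuous functions, $F$ is upper semicontinuous in $P$. Adding sufficiently small self-loops therefore gives an admissible network with $W_n\ge c$ and $\Delta\le2n^{-1/2}$.

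\section{\textbf{Discussion}}
Sparse connectivity protects AA much less than one-step bounds suggest. On reversible networks, data that differ only between distant agents already produce a gap of order at least $(1-\lambda_*)^{1/3}$, provided $B$ and $W_\infty$ are of order one. On geometric networks with equally informative agents, the order of the gap can be read off the variogram.

Two questions remain open. We do not know whether a deterministic formula like that of Theorem~\ref{thm:all} can hold without the polylogarithmic loss. We also do not treat upper bounds for heavy-tailed log-likelihood ratios, where the bounded quantity $w$ cannot see the size of rare values.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Preliminaries}
Let $\zeta$ be standard Gaussian in $\mathbb R^K$, let $\vartheta$ be an independent uniform angle, and put
\[
Y(k)=\tfrac13\sqrt v\,\cos\big(\langle\zeta,\phi_k\rangle/\sqrt v+\vartheta\big).
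\]
The vector $Y$ is symmetric in law and bounded by $\sqrt v$. It satisfies $\E(Y(k)-Y(\ell))^2=\frac v9(1-e^{-w_{k\ell}/(2v)})$. Hence $F(Y)\le\Delta$ by Lemma~\ref{lem:comp}, and
\[
V_n\triangleq\E\|Y\|_\pi^2-\E\|P^nY\|_\pi^2\asymp W_n(v).
\]
The sequence $V_n$ is nondecreasing. We need two more facts.

\emph{Block bound.} Let $Q$ be a law on $(s_0,\dots,s_L)$ that depends on $Y_1,\dots,Y_L$. Suppose that $s_0\sim\pi$ under $Q$ and $s_L\sim\pi$ under $\E Q$. Then
\begin{equation}\label{eq:block}
L\Delta\ge\E\Big[Q\Big(\sum_{t=1}^L(m+Y_t)(s_t)\Big)-D(Q\|\sP)\Big].
\end{equation}
To see this, let $f_n(k)$ be the expected logarithm of the sum in \eqref{eq:F} at horizon $n$, for the chain started at $k$. Apply \eqref{eq:gibbs} to the first $L$ steps, conditionally on $s_0$. Later data are independent of $Q$, so $\pi(f_{n+L})-\pi(f_n)$ is at least the right side of \eqref{eq:block}. Finally, $\pi(f_n)\le nF_n(Y)$ by Jensen's inequality.

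\emph{Clipping bound.} Let $\cl(x)=\max\{-1,\min\{x,1\}\}$. Suppose $Z$ is a sum of $L$ independent symmetric variables bounded by $2\sqrt v$, and $\sigma^2\ge24Lv$. Then $\E Z^4\le12Lv\,\E Z^2$. Since $x\cl(x)\ge x^2-x^4$,
\begin{equation}\label{eq:clip}
\E[Z\cl(Z/\sigma)]\ge\E Z^2/(2\sigma).
\end{equation}

\subsection{Proof of (a)}
Take $L=2n$ and $\sigma^2=1+48vn$. Draw $s_0\sim\pi$ and two conditionally independent paths $s',s''$ from $s_0$. Put
\[
Z=\sum_{t=1}^L\big(Y_t(s_t')-Y_t(s_t'')\big),\qquad f=\tfrac14\cl(Z/\sigma).
\]
Let $Q$ be the law, given the data, of the path that equals $s'$ with probability $(1+f)/2$ and $s''$ otherwise.

By symmetry $\E[f\,|\,s',s'']=0$. So $\E Q=\sP$, and $m$ contributes zero to \eqref{eq:block}. The vectors $Y_t$ contribute $\frac12\E[fZ]$. A fair choice between the two paths has law $\sP$, so data processing gives $\E D(Q\|\sP)\le\E f^2\le\frac14\E[fZ]$. Apply \eqref{eq:clip} conditionally on the paths, and note that $\E Z^2=2\sum_{t\le2n}V_t\ge2nV_n$. This yields $\Delta\ge V_n/(32\sigma)$.

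\subsection{Proof of (b)}
Let $R=P^2$, a self-adjoint operator on $L^2(\pi)$ with spectrum in $[0,1]$. Let $\nu$ be the expected spectral measure of $Y$ for $R$. Then $V_n=\int(1-\lambda^n)\,d\nu$. We first prove that for all integers $p,T\ge1$,
\begin{equation}\label{eq:key}
\int\lambda^{2T}(1-\lambda^p)^2\,d\nu\le C\Delta\big(\sqrt{vT}+Bp/T\big).
\end{equation}

\emph{Step 1: Freezing the data over a block.} Put $\bar Y=\frac1{2T}\sum_{i=1}^{2T}Y_{2i}$ and define
\[
\mathsf N_{k\ell}=e^{(m+\bar Y)(k)/2}\,[P\diag(e^m)P]_{k\ell}\,e^{(m+\bar Y)(\ell)/2},\qquad h_t=\log(\mathsf N^t\mathbf 1).
\]
On the support of $R$, write $\mathsf N_{k\ell}=R_{k\ell}e^{U(k,\ell)}$. Then $U$ is symmetric and $|U|\le2B$. Moreover, $U(k,\ell)=\frac12(\bar Y(k)+\bar Y(\ell))+U_0(k,\ell)$ with $U_0$ deterministic. The function $u(k)=\sum_\ell R_{k\ell}U_0(k,\ell)$ satisfies $\pi(u)\ge2\pi(m)=0$ by Jensen's inequality.

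We have $e^{h_T(k)}=\sP(e^{\mathcal V}\,|\,s_0=k)$. Here $\mathcal V$ sums $m(s_t)$ over $0\le t\le2T$ and $\bar Y(s_t)$ over the even such $t$, with the two end times given weight $1/2$. Let $Q_1$ have density $e^{\mathcal V-h_T(s_0)}$ with respect to $\sP$. Then $s_0\sim\pi$ under $Q_1$, and $Q_1(\mathcal V)-D(Q_1\|\sP)=\pi(h_T)$.

Extend the path to length $4T$ by appending the time reversal of a copy that is conditionally independent given $s_{2T}$. Call the resulting law $Q$. Both of its endpoints have law $\pi$. Reversibility and the chain rule give $D(Q\|\sP)\le2D(Q_1\|\sP)$. The law $Q$ depends on the data only through $\bar Y$, and $\E[Y_t|\bar Y]$ equals $\bar Y$ for even $t$ and zero for odd $t$. Therefore \eqref{eq:block} yields
\begin{equation}\label{eq:hT}
\E\,\pi(h_T)\le2T\Delta.
\end{equation}

\emph{Step 2: An energy estimate.} Put $z_t(k,\ell)=U(k,\ell)+h_t(\ell)-h_{t+1}(k)$ and $\psi(z)=e^z-1-z$. Since $\sum_\ell R_{k\ell}e^{z_t(k,\ell)}=1$,
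\begin{equation}\label{eq:rec}
h_{t+1}=Rh_t+u+\tfrac12(I+R)\bar Y+\Gamma_t,\qquad\Gamma_t(k)\triangleq\sum_\ell R_{k\ell}\psi(z_t(k,\ell))\ge0.
\end{equation}
By \eqref{eq:hT}, $\sum_{t<T}\E\pi(\Gamma_t)\le2T\Delta$. Fix a deterministic $t$ with $T/2\le t+1\le T$ and $\E\pi(\Gamma_t)\le4\Delta$. Let $\Psi=h_t+h_{t+1}$.

From $e^{-2B}\le\mathsf N\mathbf 1\le e^{2B}$ we get $|h_{t+1}-h_t|\le2B$. Thus $z=z_t(k,\ell)$ and $z'=z_t(\ell,k)$ satisfy
\[
z+z'\ge-8B,\qquad z-z'=\Psi(\ell)-\Psi(k).
\]
If $z\ge-16B$, then $z^2\le CB\psi(z)$. Otherwise $z'\ge|z|/2$, and $z^2\le8\psi(z')$. The same holds with $z$ and $z'$ exchanged, so $(z-z')^2\le CB(\psi(z)+\psi(z'))$. Summing against the symmetric weights $\pi_kR_{k\ell}$ gives $\E\langle\Psi,(I-R)\Psi\rangle_\pi\le CB\Delta$. Since $(1-\lambda^p)^2\le p(1-\lambda)$,
\begin{equation}\label{eq:energy}
\E\|(I-R^p)\Psi\|_\pi^2\le CBp\Delta.
\end{equation}

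\emph{Step 3: Testing against the data.} Iterating \eqref{eq:rec} gives $\Psi=q(R)\bar Y+\Psi_0+\Psi_1$. Here $\Psi_0$ is deterministic, $\Psi_1\ge0$ satisfies $\E\pi(\Psi_1)\le4T\Delta$, and
\[
q(\lambda)=\frac{1+\lambda}2\Big(\sum_{j=0}^{t-1}\lambda^j+\sum_{j=0}^t\lambda^j\Big)\ge\frac T4\lambda^T\quad\text{on }[0,1].
\]
Let $Z=(I-R^p)q(R)\bar Y$. The coefficients of $q$ are nonnegative and sum to at most $2T$. So each $Z(k)$ is a sum of $2T$ independent symmetric variables bounded by $2\sqrt v$.

Put $\sigma=7\sqrt{vT}$, $f=\cl(Z/\sigma)$ and $G=\E\langle f,Z\rangle_\pi$. Then $\E f=0$, $|f|\le1$ and $\E\|f\|_\pi^2\le G/\sigma$. By \eqref{eq:energy},
\[
G=\E\langle f,(I-R^p)(\Psi-\Psi_1)\rangle_\pi\le\sqrt{CBp\Delta\, G/\sigma}+8T\Delta .
\]
Hence $G\le C\Delta(T+Bp/\sigma)$, and \eqref{eq:clip} gives $\E\|Z\|_\pi^2\le C\Delta(T\sigma+Bp)$. Since $\E\|Z\|_\pi^2=\frac1{2T}\int q^2(1-\lambda^p)^2d\nu$, this proves \eqref{eq:key}.

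\emph{Step 4: Summing over the spectrum.} Let $p_0=\lceil2B^2/v\rceil$. For $n\le p_0$ we have $(1+vn)^{1/2}\le C(1+Bvn)^{1/3}$, so (a) suffices. In particular,
\[
\nu\{1-\lambda>1/p_0\}\le CV_{p_0}\le C\Delta(Bvp_0)^{1/3}.
\]
For $p\ge p_0$, choose $T=\lceil(Bp)^{2/3}v^{-1/3}\rceil\le p$ in \eqref{eq:key}. This gives
\[
\nu\{1/(2p)<1-\lambda\le1/p\}\le C\Delta(Bvp)^{1/3}.
\]
For $n>p_0$, sum over $p_i=2^ip_0$ to obtain
\[
V_n\le C\Delta\sum_{i\ge0}\min\{1,n/p_i\}(Bvp_i)^{1/3}\le C\Delta(Bvn)^{1/3}.\tag*{$\blacksquare$}
\]

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\emph{Lower bound.} Use Lemma~\ref{lem:comp}(i) with $Y_t(k)=\frac13\langle\zeta_t,\phi_k\rangle$. Let $\Pi=\prod_{t=1}^{2n}M\diag(e^{Y_t})$. Fix $k,\ell$ with $[M^{2n}]_{k\ell}>0$, and put
\[
q_z=\frac{[M^n]_{kz}[M^n]_{z\ell}}{[M^{2n}]_{k\ell}},\qquad G_z=\sum_{t=1}^{2n}p_t^{kz\ell}(Y_t),\qquad\bar G=\sum_zq_zG_z .
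\]
Jensen's inequality gives $\Pi_{k\ell}\ge[M^{2n}]_{k\ell}\sum_zq_ze^{G_z}$. Use \eqref{eq:sym} and the convexity of log-sum-exp, and then Jensen's inequality in $z'$:
\begin{align*}
\E\log\sum_zq_ze^{G_z}
&\ge\log\sum_{z,z'}q_zq_{z'}\exp\E\log\cosh\frac{G_z-G_{z'}}2\\
&\ge\log\sum_zq_z\exp\E\log\cosh\frac{G_z-\bar G}2 .
\end{align*}
The variable $G_z-\bar G$ has standard deviation $u_n(k,z,\ell)/3$. So \eqref{eq:lc} gives $\E\log\Pi_{k\ell}\ge\log[M_n(c)]_{k\ell}$. The logarithm of the sum of the entries of a matrix product is convex in the logarithms of the nonzero entries of its factors. One more use of Jensen's inequality gives $2n\Delta\ge\log\spr M_n(c)$.

\emph{Upper bound.} Take $Y$ from Lemma~\ref{lem:comp}(ii), and let $L$ be a multiple of $2^J$. For a path $s$, let $E_j(s)$ be the $M$-weighted mean of $\sum_tY_t(s_t')$ over the paths $s'$ that agree with $s$ at multiples of $2^j$. Then
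\[
\sum_tY_t(s_t)=\sum_{j<J}\big(E_j(s)-E_{j+1}(s)\big)+E_J(s).
\]
On each block of length $2^J$, the contribution to $E_J$ is one of at most $K^2$ centered Gaussians of variance at most $b^22^J$. So $\E\max_sE_J(s)\le CL\sqrt{2^{-J}\log K}\le C\epsilon L$. By H\"older's inequality, it remains to bound, for each $j<J$, the growth rate obtained when $\sum_tY_t(s_t)$ is replaced by $J(E_j-E_{j+1})$.

Let $n=2^j$. A block of length $2n$ with start, midpoint and end $(k,z,\ell)$ contributes $Jb\,u_ng$. Here $u_n=u_n(k,z,\ell)\le2^{J/2}$, and $g=g(k,z,\ell)$ is standard Gaussian. Different blocks are independent. For triples with $u_n>1$, use
\[
Jb\,u_ng\le3bJ^{3/2}u_n+Jb\,2^{J/2}\max_{k,z,\ell}\big(g-3\sqrt J\big)_+ .
\]
The last term does not depend on the path, and its mean is at most $Jb\,2^{J/2}K^3e^{-9J/2}\le b\epsilon$. After removing it, apply $\E\log\le\log\E$. For triples with $u_n\le1$, this replaces $e^{Jbu_ng}$ by $e^{J^2b^2u_n^2/2}$. The growth rate is thus at most $\frac1{2n}\log\spr M_n(CJ^2)+b\epsilon$.\hfill$\blacksquare$

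\section{Chaining Along Noisy Observations}

Let $m=0$ and $Y_t(k)=b\langle\zeta_t,\phi_k\rangle$, and fix $L$. Given $\zeta=(\zeta_t)_{t\le L}$, draw $s$ from the law $Q$ that attains the maximum in \eqref{eq:gibbs} for $V=\sum_tY_t(s_t)$. Put $\Phi=(\phi_{s_t})_{1\le t\le L}$ and $I=\E D(Q\|\sP)/L$. Then
\begin{equation}\label{eq:budget}
F_L(Y)=\frac bL\E\langle\zeta,\Phi\rangle-I,\qquad LI=I(\zeta;s)+D(\E Q\|\sP).
\end{equation}

\begin{lemma}[Chaining]\label{lem:chain}
Let $\zeta\to s\to O_0\to\dots\to O_J$ be a Markov chain with $O_J$ constant. Put $\iota_j=I(s;O_j)/L$ and $e_j=\E\|\Phi-\E[\Phi|O_j]\|^2/L$. Then $I\le2b^2$, and
\begin{equation}
F_L(Y)\le b\sqrt{2Ie_0}+b\sum_{j<J}\sqrt{2\iota_je_{j+1}}-I .
\end{equation}
\end{lemma}
\begin{proof}
A law with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from the standard Gaussian. So any function $Z$ of a random variable $O$ satisfies
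\[
\E\langle\zeta,Z\rangle\le\big(2I(\zeta;O)\,\E\|Z\|^2\big)^{1/2}.
\]
Let $\Phi_j=\E[\Phi|O_j]$. Apply the inequality to $\Phi-\Phi_0$ with $O=(s,O_0)$, and to $\Phi_j-\Phi_{j+1}$ with $O=(O_j,O_{j+1})$. By data processing, the informations are at most $LI$ and $L\iota_j$. By orthogonality, $\E\|\Phi_j-\Phi_{j+1}\|^2\le Le_{j+1}$. The constant $\Phi_J$ contributes zero. Finally, $Z=\Phi$ gives $0\le F_L(Y)\le b\sqrt{2I}-I$, so $I\le2b^2$.
\end{proof}

The proof is unchanged if $s$ is a path in a larger graph whose vertices are mapped to agents.

\section{Proof of Theorem~\ref{thm:geo}: Upper Bound}\label{app:geoup}

Write $\omega_j=\omega(2^j)$ and $g_j=(\omega_j/2^j)^{2/3}$. The definition of $j_0$ gives
\begin{equation}\label{eq:j0}
\omega_{j_0}\asymp g_{j_0}\asymp4^{-j_0}\le\cS(\omega).
\end{equation}

\emph{Step 1: The lifted walk.} If $\mathbb D$ is a torus, lift the network periodically to $\mathbb Z^d$, giving each link a shortest displacement. If $\mathbb D$ is a box, tile $\mathbb Z^d$ by its mirror images. In that case, link each agent $k$ in a boundary cell to its image across each adjacent face, with probability $a_{kk}/(2d)$ taken from its self-loop. In both cases the lifted walk is reversible and projects to $P$. The projection $\mathbb Z^d\to\mathbb D$ is $1$-Lipschitz. Let $y_t\in\mathbb Z^d$ be the cell of the lifted walk.

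The lifted graph has bounded degrees, loops at all vertices and comparable conductances, and it is roughly isometric to $\mathbb Z^d$. It therefore has volume growth $r^d$ and satisfies the Poincar\'e inequality \cite{CSC}. Delmotte's theorem \cite{Del} states that on such a graph, the $n$-step transition probability between vertices at graph distance $r\le n$ lies between $cn^{-d/2}e^{-Cr^2/n}$ and $Cn^{-d/2}e^{-cr^2/n}$. Hence, from any starting vertex,
\begin{align}
\sP\big(e^{c|y_n-y_0|^2/n}\big)&\le C,\label{eq:H1}\\
\sP\{y_n=y\}&\ge cn^{-d/2}e^{-C|y-y_0|^2/n}\quad\text{if }|y-y_0|\le c_1n.\label{eq:H2}
\end{align}
All these constants depend only on $d$ and $\kappa$.

\emph{Step 2: Energy of the selected path.} Use the setting of Lemma~\ref{lem:chain} for the lifted walk, started from $\pi$ in the original copy of $\mathbb D$. Let $L$ be a large power of two. Put $\bar I=\max\{I,4^{-j_0}\}\le C$, and choose a power of two $\tau\asymp1/\bar I$. For $1\le u\le\tau$, the Markov property, \eqref{eq:H1}, \eqref{eq:gibbs} and \eqref{eq:budget} give
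\[
\sum_{0\le i<L/\tau}\E|y_{i\tau+u}-y_{i\tau}|^2\le C\tau(LI+L/\tau)\le C\tau L\bar I .
\]
Let $\bar y$ interpolate $y$ linearly between multiples of $\tau$. Then
\begin{equation}\label{eq:smooth}
\sum_t\E|\bar y_t-\bar y_{t-1}|^2\le CL\bar I,\qquad\sum_t\E|y_t-\bar y_t|^2\le CL/\bar I\le CL4^{j_0}.
\end{equation}
Expand $(\bar y_1,\dots,\bar y_L)$ in the orthonormal eigenbasis of the Laplacian of a path with $L$ vertices. Its $i$th eigenvalue is at least $4(i-1)^2/L^2$. Let $a_i$ be the mean squared norm of the $i$th coefficient. For large $L$, \eqref{eq:smooth} implies
\begin{equation}\label{eq:ell}
\sum_{i=1}^Li^2a_i\le CL^3\bar I .
\end{equation}
For the term $i=1$ we used $a_1\le\sum_t\E|\bar y_t|^2\le CLN^2+CL^3\bar I$.

\emph{Step 3: Gaussian channels.} Define
\[
\iota(\sigma)=\frac1L\sum_i\log(1+a_i/\sigma^2).
\]
Observe $\bar y$ in white Gaussian noise of variance $\sigma^2$. The mutual information is at most $CL\iota(\sigma)$. Estimating each coefficient either by zero or by its observed value gives total mean squared error $\sum_i\min\{a_i,d\sigma^2\}\le CL\sigma^2\iota(\sigma)$.

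Let $\mathcal N(u)=|\{i:a_i>u^2\}|/L$. Then $\iota(\sigma)=\int_0^\infty\mathcal N(\sigma x)\frac{2x}{1+x^2}dx$. Apply Minkowski's inequality in $L^3(\sigma\,d\sigma)$, noting that $\int_0^\infty x^{1/3}(1+x^2)^{-1}dx<\infty$. Every finite set $E$ of positive integers satisfies $|E|^3\le3\sum_{i\in E}i^2$. Together with \eqref{eq:ell}, these facts give
\begin{equation}\label{eq:cubic}
\int_0^\infty\iota(\sigma)^3\sigma\,d\sigma\le C\int_0^\infty\mathcal N(u)^3u\,du\le\frac C{L^3}\sum_ii^2a_i\le C\bar I .
\end{equation}

\emph{Step 4: Chaining.} The function $\sigma^2\iota(\sigma)$ increases continuously from $0$ to $\frac1L\sum_ia_i$. Let $J$ be the least $j\ge j_0$ with $4^j\ge\frac1L\sum_ia_i$. For $j_0\le j<J$, define $\sigma_j$ by $\sigma_j^2\iota(\sigma_j)=4^j$. Since $\iota$ decreases, $\sigma_{j+1}\ge2\sigma_j$. Restricting \eqref{eq:cubic} to the disjoint intervals $(\sigma_j/2,\sigma_j)$ gives
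\begin{equation}\label{eq:LP}
\sum_j4^j\iota(\sigma_j)^2=\sum_j\sigma_j^2\iota(\sigma_j)^3\le C\bar I .
\end{equation}

Let $O_j$ be the observation at noise level $\sigma_j$, with each level obtained from the previous one by adding independent noise. Let $O_J$ be constant. By Step 3 and \eqref{eq:smooth}, $y$ can be estimated from $O_j$ with total mean squared error at most $CL4^j$. Let $s'$ be a copy of $s$ that is conditionally independent given $O_j$. By \eqref{eq:vario} and the doubling condition,
\[
e_j=\frac1{2L}\sum_t\E\,w_{s_ts'_t}\le\frac{C\omega_j}L\sum_t\E\big[1+4^{-j}|y_t-y_t'|^2\big]\le C\omega_j .
\]
H\"older's inequality and \eqref{eq:LP} give
\[
\sum_j\sqrt{\omega_j\iota(\sigma_j)}=\sum_jg_j^{3/4}\big(4^j\iota(\sigma_j)^2\big)^{1/4}\le C\cS(\omega)^{3/4}\bar I^{1/4}.
\]
Now apply Lemma~\ref{lem:chain} to $O_{j_0},\dots,O_J$. With \eqref{eq:j0} and Young's inequality,
\[
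F_L(Y)\le C\sqrt{4^{-j_0}\bar I}+C\cS(\omega)^{3/4}\bar I^{1/4}-\bar I+4^{-j_0}\le C\cS(\omega).
\]
Let $L\to\infty$ and use Lemma~\ref{lem:comp}(ii).\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:geo}: Lower Bound}\label{app:geolow}

\emph{Step 1: The first scale.} Put $v=4^{-j_0}$ and $r=\min\{2^{j_0+1},N\}$, so that $\omega(r)\ge v$. Take $n=\lceil Cr^2\rceil$ with $C$ large. Every starting cell lies in a cube of $r^d$ cells of $\mathbb D$. By \eqref{eq:H2}, the walk is in each cell of this cube at time $n$ with probability at least $cr^{-d}$. So two independent walks end at distance at least $r/8$ with probability at least $c$. Thus $W_n(v)\ge cv$. Since $vn\le C$, Theorem~\ref{thm:lower}(a) gives
\begin{equation}\label{eq:first}
\Delta\ge c\,4^{-j_0}.
\end{equation}
Let $j_1$ be the largest integer with $2^{j_1}\le N/8$, and recall that $\omega$ is constant beyond $N$. If $j_1<j_0$, then $\cS(\omega)\le Cg_{j_0}$ and we are done. Otherwise $\cS(\omega)\le C\sum_{j=j_0}^{j_1}g_j$.

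\emph{Step 2: One frequency per scale.} Let $\cJ$ be the set of $j\in[j_0,j_1]$ such that $g_i\le2^{|i-j|/3}g_j$ for all $i\in[j_0,j_1]$. For each $i$, a maximizer of $j\mapsto2^{-|i-j|/3}g_j$ on $[j_0,j_1]$ belongs to $\cJ$. Hence
\[
\cS(\omega)\le CG,\qquad\text{where }G\triangleq\sum_{j\in\cJ}g_j\le3 .
\]
For $j<j'$ in $\cJ$, we have $2^{(j'-j)/2}\le\omega_{j'}/\omega_j\le2^{3(j'-j)/2}$. Summing geometric series on either side of $r$ gives
\[
\sum_{j\in\cJ}\omega_j\min\{1,r^24^{-j}\}\le C\omega(r),\qquad r\ge1 .
\]
With independent standard Gaussians $\chi_{j,t},\chi'_{j,t}$, define for real $x$
\[
\tilde Y_t(x)=c_0\sum_{j\in\cJ}\sqrt{\omega_j}\big(\chi_{j,t}\cos(2^{-j}x)+\chi'_{j,t}\sin(2^{-j}x)\big).
\]
Let $p(z)$ be the distance from $0$ of the first coordinate of $z$, measured in the interval or the cycle as appropriate. Put $Y_t(k)=\tilde Y_t(p(z_k))$. For small $c_0$, \eqref{eq:vario} and Lemma~\ref{lem:comp}(i) give $F(Y)\le\Delta$. All sums over scales below run over $\cJ$.

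\emph{Step 3: A target trajectory.} Let $\epsilon>0$ be a small constant, to be fixed at the end. Until then, $c$ and $C$ do not depend on it. Put $T_j=2\lceil2^j/(\epsilon\sqrt{g_j})\rceil$. Let $\Lambda_j$ be the symmetric tent function of period $T_j$ and height $2^j/4$ that vanishes at multiples of $T_j$. We construct
\[
\eta_t=N/4+\sum_j\varepsilon_{j,t}\Lambda_j(t)\in[3N/16,\,5N/16],
\]
where the sign $\varepsilon_{j,t}$ is constant on each period $(iT_j,(i+1)T_j]$.

The signs are chosen from the largest scale down. Let $\eta_t^{>j}=N/4+\sum_{j'>j}\varepsilon_{j',t}\Lambda_{j'}(t)$. Rotate $(\chi_{j,t},\chi'_{j,t})$ so that the $j$th term of $\tilde Y_t(x)$ reads
\[
c_0\sqrt{\omega_j}\big(\zeta_{j,t}\sin(2^{-j}(x-\eta_t^{>j}))+\zeta'_{j,t}\cos(2^{-j}(x-\eta_t^{>j}))\big).
\]
Let $\varepsilon_{j,t}$ be the sign of the sum of $\zeta_{j,\cdot}$ over the period containing $t$. Each rotation depends only on larger scales. So the $\zeta_{j,t},\zeta'_{j,t}$ are again independent standard Gaussians, and the signs of different periods and scales are independent and fair.

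The conditional mean of $\tilde Y_t(x)$ given all the signs is therefore
\[
U_t(x)=\sum_j\alpha_j\varepsilon_{j,t}\sin\big(2^{-j}(x-\eta_t^{>j})\big),\qquad
\alpha_j=c_0\,\E|\zeta_{j,1}|\sqrt{\omega_j/T_j}\asymp\sqrt\epsilon\,g_j .
\]
Averaging over the signs gives
\[
\E U_t(\eta_t)=\sum_j\alpha_j\sin(2^{-j}\Lambda_j(t))\prod_{j'<j}\cos(2^{-j}\Lambda_{j'}(t))\ge\frac12\sum_j\alpha_j2^{-j}\Lambda_j(t).
\]
It follows that
\begin{equation}\label{eq:gain}
\liminf_{L\to\infty}\frac1L\sum_{t\le L}\E U_t(\eta_t)\ge c\sqrt\epsilon\,G,\qquad \sup_x|U_t'(x)|\le C\sqrt\epsilon\,G\,2^{-j_0}.
\end{equation}
The slope of $\Lambda_j$ is at most $\epsilon\sqrt{g_j}\le\epsilon2^{-j/3}$ in absolute value. By independence of the signs,
\begin{equation}\label{eq:speed}
|\eta_t-\eta_{t-1}|\le5\epsilon,\qquad\E|\eta_t-\eta_{t-1}|^2\le\epsilon^2G .
\end{equation}

\emph{Step 4: Tracking the target.} Put $\hat\eta_t=(\eta_t,0,\dots,0)$ and $\tau=\lceil1/(\epsilon^2G)\rceil$. Given the signs, define a law $Q$ as follows. Start the lifted walk at a fixed agent within $\sqrt\tau$ of $\hat\eta_0$. On each successive block of $\tau$ steps, condition the walk to end within $\sqrt\tau$ of the target at the end of that block.

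Let $\delta$ be the total variation of $\eta$ over a block. By \eqref{eq:speed}, $\delta\le5\epsilon\tau$ and $\E\delta^2\le C\tau$. Every allowed end cell is within $2\sqrt\tau+\delta$ of the block's starting cell, and this is at most $c_1\tau$ for small $\epsilon$. By \eqref{eq:H2}, the conditioning event has probability at least $e^{-C(1+\delta^2/\tau)}$. Each block therefore adds at most $C$ to $\E D(Q\|\sP)$. By \eqref{eq:H1} and \eqref{eq:gibbs}, the mean squared displacement at any time in the block is at most $C(\tau+\delta^2)$. Hence $\E\,Q(|y_t-\hat\eta_t|)\le C\sqrt\tau$ for all $t$.

The lift of $p$ extends to a $1$-Lipschitz function with $p(\hat\eta_t)=\eta_t$. The law $Q$ depends on the data only through the signs. So \eqref{eq:gibbs} and \eqref{eq:gain} give
\begin{align*}
\Delta&\ge c\sqrt\epsilon\,G-C/\tau-C\sqrt\epsilon\,G\,2^{-j_0}\sqrt\tau\\
&\ge c\sqrt\epsilon\,G-C\epsilon^2G-C\epsilon^{-1/2}2^{-j_0}\sqrt G .
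\end{align*}
Fix $\epsilon$ small. Young's inequality gives $\Delta\ge cG-C4^{-j_0}$. Together with \eqref{eq:first}, this yields $\Delta\ge cG\ge c\,\cS(\omega)$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:trans}}\label{app:trans}

If $\cM=0$, then $w=0$ and $\Delta=0$. So assume $\cM>0$. By the definition of $\cM$,
\begin{equation}\label{eq:env}
W_p\le\max\{\cM,\cM^{3/2}\sqrt p\}\quad\text{for all }p\ge1,
\end{equation}
with equality at a maximizer.

The Gram matrix of the centered vectors $\phi_k$ is invariant under the group. So for any function $f$, the norm $\|(f(P)\phi)_k\|^2$ does not depend on $k$. It equals $\int f^2d\nu$, where $\nu$ is the spectral measure of $\phi$ for $P$. Moreover,
\[
W_p=2\int(1-\lambda^{2p})\,d\nu\ge\int\min\{1,p(1-\lambda^2)\}\,d\nu .
\]
Given $p$, write $\phi=\phi'+\phi''$, where $\phi'$ is the projection onto the spectral set $E_p=\{1-\lambda^2\le1/p\}$. Then
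\begin{equation}\label{eq:split}
\|\phi_k''\|^2\le W_p,\qquad\int_{E_p}(1-\lambda^2)\,d\nu\le W_p/p .
\end{equation}

\emph{Lower bound.} Let $n$ be a maximizer and take $p=64n$. By \eqref{eq:env}, $W_p\le8W_n$. Hence $\|\phi_k''-\phi_\ell''\|^2\le32W_n$. Under the weights in \eqref{eq:W}, the mean of $\|\phi'_k-\phi'_\ell\|^2$ is at most $2nW_p/p\le W_n/4$. For $v=\min\{1,32W_n\}$,
\[
\sqrt{w_{k\ell}}\le\sqrt{\min\{w_{k\ell},v\}}+\|\phi_k'-\phi_\ell'\| .
\]
Minkowski's inequality gives $W_n(v)\ge W_n/4$. Theorem~\ref{thm:lower}(b) with $B=1$ then yields $\Delta\ge c\cM$.

\emph{Upper bound.} Use the setting of Lemma~\ref{lem:chain}, with $L$ a large power of two. Put $\bar I=\max\{I,\cM\}\le C$. Choose a power of two $\tau_0\in[1/\bar I,C/\bar I]$, and put $\tau_j=2^j\tau_0$. While $\tau_j\le L$, let $O_j=(s_0,s_{\tau_j},\dots,s_{L-\tau_j})$, so that $\iota_j\le(\log K)/\tau_j$. Let the next observation $O_J$ be constant.

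Fix $j<J$ and write $\tau=\tau_j$. Split $\phi$ at $p=\lceil\tau^2\bar I/a\rceil$. For $u\ge0$, \eqref{eq:split} gives
\[
\sum_\ell P_{k\ell}\|(P^u\phi')_\ell-(P^{u+1}\phi')_k\|^2=\int_{E_p}\lambda^{2u}(1-\lambda^2)\,d\nu\le W_p/p .
\]
So each squared norm with $P_{k\ell}>0$ is at most $\delta^2\triangleq W_p/(ap)$. For an observed time $t_0$ and $t_0<t\le t_0+\tau$,
\[
\phi'_{s_t}-(P^{t-t_0}\phi')_{s_{t_0}}=\sum_{i=t_0}^{t-1}\big[(P^{t-i-1}\phi')_{s_{i+1}}-(P^{t-i}\phi')_{s_i}\big].
\]
Under $\sP$, the summands are martingale differences bounded by $\delta$. Let $d_i$ be the divergence of the law of $s_{i+1}$ given $s_0,\dots,s_i$, under $\E Q$, from the corresponding row of $P$. By \eqref{eq:budget}, $\sum_i\E d_i\le LI$. By Pinsker's inequality, the conditional mean of the $i$th summand under $\E Q$ has norm at most $\delta\sqrt{2d_i}$. The mean square of the sum is thus at most $2\delta^2\tau+4\delta^2\tau\sum_{i=t_0}^{t_0+\tau-1}\E d_i$. Averaging over $t$ and adding $\phi''$, we get
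\[
e_j\le CW_p+C\delta^2\tau^2\bar I\le CW_p .
\]

The matrix $P^2$ is symmetric and irreducible, with nonzero entries at least $a^2$. Summing along a path of at most $K$ links gives the standard bound $1-\lambda_*^2\ge a^2/K^2$. So $\phi'=0$ when $p=p_*\triangleq\lceil K^2/a^2\rceil+1$, and $e_j\le W_{p_*}$ for every $j\le J$. By \eqref{eq:env}, for large $L$ and all $j\le J$,
\[
e_j\le C\Big(\cM+\cM^{3/2}\min\big\{\tau_j\sqrt{\bar I/a},\sqrt{p_*}\big\}\Big).
\]
Put $\mathcal L=\log(K/a)$. The first entry of the minimum is the smaller one for at most $C\mathcal L$ values of $j$. The remaining terms in Lemma~\ref{lem:chain} decay geometrically. Therefore
\begin{align*}
F_L(Y)&\le C\sqrt{\mathcal L\cM\bar I}+C\mathcal L^{3/2}\cM^{3/4}(\bar I/a)^{1/4}-\bar I+\cM\\
&\le Ca^{-1/3}\mathcal L^2\cM .
\end{align*}
Let $L\to\infty$ and use Lemma~\ref{lem:comp}(ii).\hfill$\blacksquare$

\begin{thebibliography}{99}
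\bibitem{KITS} M.~Kayaalp, Y.~\.Inan, E.~Telatar, and A.~H. Sayed, ``On the arithmetic and geometric fusion of beliefs for distributed inference,'' arXiv:2204.13741.
\bibitem{JMST} A.~Jadbabaie, P.~Molavi, A.~Sandroni, and A.~Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games Econ. Behav.}, vol.~76, 2012.
\bibitem{ZS} X.~Zhao and A.~H. Sayed, ``Learning over social networks via diffusion adaptation,'' in \emph{Proc. Asilomar Conf.}, 2012.
\bibitem{JMT} A.~Jadbabaie, P.~Molavi, and A.~Tahbaz-Salehi, ``Information heterogeneity and the speed of learning in social networks,'' working paper, 2013.
\bibitem{LJS} A.~Lalitha, T.~Javidi, and A.~D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{NOU} A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
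\bibitem{Fed} M.~Kayaalp \emph{et al.}, ``On the fusion strategies for federated decision making,'' arXiv:2303.06109.
\bibitem{ORC} S.~Oukaci, P.~Rodr\'iguez Farr\'es, and J.~Cerquides, ``Non-Bayesian social learning with heterogeneous and time-varying aggregation rules,'' arXiv:2610.13611.
\bibitem{SCMS} F.~Scala, M.~Carpentiero, V.~Matta, and A.~H. Sayed, ``Performance evaluation of social learning,'' arXiv:2606.09176.
\bibitem{CSZ} C.~Cosco, I.~Seroussi, and O.~Zeitouni, ``Directed polymers on infinite graphs,'' arXiv:2010.09503.
\bibitem{KKN} N.~Kajino, K.~Konishi, and M.~Nakashima, ``Two-sided bounds on free energy of directed polymers on strongly recurrent graphs,'' arXiv:2010.12312.
\bibitem{GG} G.~Giacomin and R.~L. Greenblatt, ``Lyapunov exponent for products of random Ising transfer matrices: the balanced disorder case,'' arXiv:2105.00018.
\bibitem{CM} M.~Cranston and T.~S. Mountford, ``Lyapunov exponent for the parabolic Anderson model in $\mathbf R^d$,'' \emph{J. Funct. Anal.}, vol.~236, 2006.
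\bibitem{Rael} M.~Rael, ``Small kappa asymptotics of the almost sure Lyapunov exponent for the continuum parabolic Anderson model,'' arXiv:1209.2993.
\bibitem{FV} I.~Florescu and F.~Viens, ``Sharp estimation of the almost-sure Lyapunov exponent for the Anderson model in continuous space,'' \emph{Probab. Theory Related Fields}, vol.~135, 2006.
\bibitem{CTV} A.~Cadel, S.~Tindel, and F.~Viens, ``Sharp asymptotics for the partition function of some continuous-time directed polymers,'' arXiv:0710.0942.
\bibitem{OPW} F.~Otto, M.~Palmieri, and C.~Wagner, ``On minimizing curves in a Brownian potential,'' arXiv:2503.12471.
\bibitem{LS} T.~Leighton and P.~Shor, ``Tight bounds for minimax grid matching with applications to the average case analysis of algorithms,'' \emph{Combinatorica}, vol.~9, 1989.
\bibitem{DW} J.~Ding and M.~Wirth, ``Correlation length of the two-dimensional random field Ising model via greedy lattice animal,'' \emph{Duke Math. J.}, vol.~172, 2023.
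\bibitem{DEP} B.~Dembin, D.~Elboim, and R.~Peled, ``Minimal surfaces in strongly correlated random environments,'' arXiv:2504.10379.
\bibitem{Tal} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd~ed. Springer, 2021.
\bibitem{AAV} A.~R. Asadi, E.~Abbe, and S.~Verd\'u, ``Chaining mutual information and tightening generalization bounds,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{ZTL} R.~Zhou, C.~Tian, and T.~Liu, ``Stochastic chaining and strengthened information-theoretic generalization bounds,'' in \emph{Proc. IEEE ISIT}, 2022.
\bibitem{CSC} T.~Coulhon and L.~Saloff-Coste, ``Vari\'et\'es riemanniennes isom\'etriques \`a l'infini,'' \emph{Rev. Mat. Iberoam.}, vol.~11, 1995.
\bibitem{Del} T.~Delmotte, ``Parabolic Harnack inequality and estimates of Markov chains on graphs,'' \emph{Rev. Mat. Iberoam.}, vol.~15, 1999.
\end{thebibliography}
\end{document}
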